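# Posterior concentration of early rejection ABC-MCMC with a fitted Gaussian process: sharp thresholds for smoothness and training size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early rejection Markov chain Monte Carlo (ejMCMC) speeds up approximate Bayesian computation (ABC) by discarding parameters whose discrepancy, as predicted by a Gaussian process (GP), is too large. Cao, Wang and Zhou (2024) proved that its target concentrates, assuming that the prediction retains enough parameters near the truth. In this article, we remove the assumptions on the prediction and analyze the fitted Matérn GP itself. We obtain a concentration rate and asymptotic equivalence with the ABC posterior in total variation. Regular models show a phase transition at Matérn smoothness $\nu=1$. For $\nu<1$, a training set that grows arbitrarily slowly is sufficient. For $\nu>1$, there is a critical training size below which the algorithm rejects a whole fixed neighbourhood of the true parameter. We find its order for lattice designs and its exact constant for random designs.

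## 1 Introduction

When a likelihood cannot be evaluated but the model can be simulated, ABC weights each parameter by how closely its synthetic data match the observations. Marjoram et al. (2003) placed this comparison inside a Metropolis–Hastings chain. Frazier et al. (2018) derived concentration rates and limiting shapes for the ABC posterior, and Lawless et al. (2023) allowed summaries with unequal rates of convergence.

Several methods reduce the number of simulations. Picchini (2014) rejected some proposals before simulating. Wilkinson (2014) used a GP to rule out implausible regions. Gutmann and Corander (2016) and Järvenpää et al. (2018) fitted a GP to the discrepancy. Cao, Wang and Zhou (2024) combined these ideas in ejMCMC, where a lower predictive quantile $h(\theta)$ of the GP screens each proposal.

Theorem 1 of Cao et al. (2024) gives posterior concentration under three assumptions on $h$, which are not verified for the fitted GP. Cao, Wang and Zhou (2026) proved a similar conditional theorem for a low-fidelity screen. Stuart and Teckentrup (2018) bounded the error of GP emulation for a fixed posterior. These results do not say which GP, or how much training data, is adequate when the posterior contracts.

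In this article, we prove the following without assumptions on $h$.

1. The ejMCMC target attains the concentration rate of Frazier et al. under an explicit condition on the tuning parameters (Theorem 1).
2. In regular models, its total variation distance from the ABC posterior tends to zero. A second condition covers the small tolerances needed for asymptotic normality (Theorem 2).
3. For $\nu>1$, the condition in Theorem 1 is sharp. The limiting discrepancy has a conical minimum, and a smooth GP lifts it above the tolerance (Theorem 3).

It is known that undersmoothing makes GP credible sets conservative and that oversmoothing can destroy coverage (Knapik et al., 2011; Yang et al., 2017). Our phase transition has the same origin. Loss of coverage does not by itself make ejMCMC fail, however. For that we need a positive lower bound on the fitted mean over a whole neighbourhood. Its exact form comes from an equivalent kernel in the sense of Silverman (1984). Other borrowed tools are credited where they are used.

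Section 2 reviews ABC and ejMCMC. Section 3 states the results, Section 4 works through an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Approximate Bayesian computation methods

### 2.1 Basics of approximate Bayesian computation

Let $\Pi$ be a prior on $\Theta\subset\mathbb R^p$, and let $y\sim P_{\theta_0}$ be a data set of size $T$. Given a summary $S$ and a metric $\rho$, synthetic data $x\sim P_\theta$ have discrepancy $\Delta=\rho(S(x),S(y))$. Let $b(\theta)$ be the limiting summary, and put

$$
f(\theta)=\rho(b(\theta),b(\theta_0)),\qquad N=\rho(S(x),b(\theta)),\qquad N_0=\rho(S(y),b(\theta_0)).
$$

The triangle inequality gives

$$
|\Delta-f(\theta)|\le N+N_0. \tag{1}
$$

The kernel $K:\mathbb R\to[0,1]$ is nonincreasing, equals one on $(-\infty,0]$, is continuous and positive on $(-\infty,1)$, and vanishes on $(1,\infty)$. This includes the uniform, triangular and Epanechnikov kernels. Write $K_\varepsilon=K(\cdot/\varepsilon)$ and $\mathbb M(d\theta,dx)=\Pi(d\theta)P_\theta(dx)$. The joint ABC posterior is

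$$
d\Pi_\varepsilon\propto K_\varepsilon(\Delta)\,d\mathbb M .
$$

All limits are as $T\to\infty$, with $\varepsilon=\varepsilon_T\to0$. Probabilities cover both $y$ and the training data, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $T$.

**Assumption 1.** There is a compact convex set $\Omega\subset\Theta$, with $\theta_0$ in its interior, on which $b$ is continuous and $E_\theta N^2\le\tau^2$, where $\tau=\tau_T\to0$. For every $\delta>0$, $\inf_{|\theta-\theta_0|>\delta}f(\theta)>0$. For some $D>0$ and all small $r$, $\Pi(f\le r)\ge cr^D$.

**Assumption 2 (regular model).** The metric $\rho$ is Euclidean. The map $b$ is Lipschitz on $\Omega$ and differentiable at $\theta_0$, with Jacobian $J$ of rank $p$. The prior density is continuous and positive at $\theta_0$. For some $\kappa>\max(p,2)$,

$$
\sup_{\theta\in\Omega}E_\theta N^\kappa\le\tau^\kappa,\qquad \int E_\theta N^\kappa\,d\Pi\le\tau^\kappa .
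$$

*Remark.* Assumption 1 is a second-moment version of the concentration assumptions of Frazier et al. (2018). Assumption 2 parallels their conditions for limiting shapes, but needs no central limit theorem. Together they imply $f(\theta)\asymp|\theta-\theta_0|$ on $\Omega$, and $\Pi(f\le r)\sim c_0r^p$ as $r\to0$ for some $c_0>0$.

### 2.2 Early rejection MCMC

For a screen $h$, the invariant distribution of ejMCMC is

$$
d\widehat\Pi_\varepsilon\propto\min\{K_\varepsilon(\Delta),K_\varepsilon(h(\theta))\}\,d\mathbb M, \tag{2}
$$

provided that the normalizing constant is positive (Cao et al., 2024, Proposition 1).

Their concentration theorem assumes that $\{h<\varepsilon\}$ has positive ABC posterior mass and contains a positive fraction of the prior mass of $\{f\le\varepsilon/3\}$. For nonuniform kernels it also restricts the probability of $\{\Delta<h\}$. We work with the single quantity

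$$
Z=\int_{f\le\varepsilon/3}K_\varepsilon(h)\,d\Pi .
$$

Let $\psi(r)=\mathbb M(N>r)$. The argument of Frazier et al. gives the following bound.

**Proposition 1.** Suppose that Assumption 1 holds and $\tau=o(\varepsilon)$. W.h.p., for every screen with $Z>0$, the target (2) is well defined and

$$
\widehat\Pi_\varepsilon(f>4\varepsilon/3+r)\le C\psi(r)/Z\qquad\text{for all }r>0 .
$$

For the uniform kernel, the retained-fraction assumption is a lower bound on $Z$. Our task is to decide when the fitted GP delivers such a bound.

## 3 Early rejection based on a fitted discrepancy model

### 3.1 A Gaussian process discrepancy model

Fix $\nu>0$ and put $\alpha=\nu+p/2$. We use a centred GP with Matérn covariance

$$
k(\theta)=(2\pi)^{-p}\int e^{\mathrm i\xi\cdot\theta}(1+|\xi|^2)^{-\alpha}\,d\xi
$$

and noise variance $\sigma^2\ge0$. At training points $X=\{\theta_i\}\subset\Omega$ we simulate $x_i\sim P_{\theta_i}$ and record the discrepancies $\Delta_i$. Write $N_i=\rho(S(x_i),b(\theta_i))$.

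With $\mathbf K=(k(\theta_i-\theta_j))_{ij}+\sigma^2I$ and $\mathbf k_\theta=(k(\theta-\theta_i))_i$, set

$$
\mu(\theta)=\mathbf k_\theta^\top\mathbf K^{-1}(\Delta_i)_i,\qquad v(\theta)=k(0)-\mathbf k_\theta^\top\mathbf K^{-1}\mathbf k_\theta .
$$

The screen of Cao et al. is the lower predictive quantile

$$
h(\theta)=\mu(\theta)-z\sqrt{v(\theta)+\sigma^2}. \tag{3}
$$

The numbers $\sigma$ and $z\ge z_0>0$ may depend on $T$. Any other fixed amplitude and length scale reduce to this case by rescaling $\theta$, $\sigma$ and $z$.

Let $s=s_T$ be the order of the training size, and define

$$
\ell=\max\{s^{-1/p},(\sigma^2/s)^{1/(2\alpha)}\},\qquad n=s\ell^p,\qquad m=z(\sigma+\ell^\nu).
$$

Here $\ell$ is the resolution of the GP, $n$ is the number of training points per resolution cell, and $m$ is the order of the margin subtracted in (3).

**Assumption 3.** The training simulations are conditionally independent given $X$, and $(X,(x_i))$ is independent of $y$. We have $\ell\to0$, and for some constant $L\ge1$:

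- (a) $E\,\#(X\cap B)\le Ls\operatorname{vol}(B)$ for every Borel set $B$;
- (b) w.h.p., every ball of radius $L\ell$ centred in $\Omega$ contains at least $n/L$ training points, and every ball of radius $\ell$ contains at most $Ln$;
- (c) if $\sigma^2<s^{-2\nu/p}$, the training points are at least $\ell/L$ apart.

*Remark.* When $\ell\to0$, this covers two standard designs.

- The *lattice design* is $X=\Omega\cap s^{-1/p}(U+\mathbb Z^p)$, with $U$ uniform on $[0,1]^p$.
- The *random design* consists of $s$ independent draws from a density $q$ that is continuous and positive on $\Omega$. For this design we always require $n/\log s\to\infty$. Then (c) is eventually void, and (b) follows from Chernoff's bound on $O(s)$ cubes of side $\ell$.

### 3.2 Properties of the ejMCMC algorithm

Fix a compact neighbourhood $\Omega_0$ of $\theta_0$ in the interior of $\Omega$. Let $\omega$ be the modulus of continuity of $f$ on $\Omega$, and put

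$$
\gamma=2\nu+p/2,\qquad \beta=\sum_{j\ge0}2^{-j\gamma}\omega(2^j\ell).
$$

We always have $\beta\to0$. If $b$ is Hölder with exponent greater than $\nu$, then $\beta=o(\ell^\nu)$. If $b$ is Lipschitz and $\nu\ge1$, then $\beta=O(\ell)$.

**Proposition 2.** Suppose that Assumptions 1 and 3 hold. Let $\vartheta$ be a random point that is independent of $(X,(x_i))$ and lies in $\Omega_0$ w.h.p. Then

$$
\mu(\vartheta)=f(\vartheta)+O_P(\beta+\tau)+o_P(\ell^\nu).
$$

Moreover, $z\sqrt{v(\vartheta)+\sigma^2}/m$ and its reciprocal are both $O_P(1)$.

This yields concentration with no hypothesis on $h$.

**Theorem 1.** Suppose that Assumptions 1 and 3 hold, that $\tau=o(\varepsilon)$, and that

$$
\beta=o(\varepsilon+m). \tag{4}
$$

Then w.h.p. the target (2) is well defined and

$$
\widehat\Pi_\varepsilon(f>4\varepsilon/3+r)\le C\varepsilon^{-D}\psi(r)\qquad\text{for all }r>0 .
$$

This is the rate that Frazier et al. obtain for unscreened ABC. In particular, the target concentrates at $\theta_0$ if $\psi(r)=o(\varepsilon^D)$ for each fixed $r>0$. The screen also remains useful: by Proposition 2, a candidate in $\Omega_0$ with $f(\vartheta)/(\varepsilon+m)\to\infty$ is rejected w.h.p. before simulation.

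Concentration alone allows the screen to remove a fixed share of the posterior. The next result excludes this.

**Theorem 2.** Under Assumptions 1 and 3,

$$
\|\widehat\Pi_\varepsilon-\Pi_\varepsilon\|_{\rm TV}\to0\quad\text{in probability} \tag{5}
$$

in each of the following cases.

- (i) Assumption 2 holds, $\tau=o(\varepsilon)$ and $\ell=o(\varepsilon+m)$. In this case also $\widehat\Pi_\varepsilon(f>2\varepsilon)=o_P(1)$.
- (ii) The ABC posterior is well defined w.h.p., a draw $\vartheta$ from it satisfies $f(\vartheta)=O_P(\tau)$, and $\tau+\beta=o(m)$.

Part (ii) puts no lower bound on $\varepsilon$. It therefore transfers to ejMCMC any Bernstein–von Mises theorem for ABC at scale $\tau$, such as those of Frazier et al. for $\varepsilon=o(\tau)$. For Lipschitz $b$, $\nu<1$ and the lattice design, the condition $\tau+\beta=o(m)$ holds whenever $s=o(\tau^{-p/\nu})$.

### 3.3 Selection of training data

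We say that the screen *collapses* if $\inf_{\Omega_0}h>\varepsilon$ w.h.p. The target is then undefined or gives zero mass to $\Omega_0$, so concentration fails.

**Theorem 3.** Suppose that Assumptions 1–3 hold, $\nu>1$ and $\tau=o(\varepsilon)$.

(i) For the lattice design, the screen collapses if $\varepsilon+m=o(\ell)$.

(ii) For the random design, let $G$ be a standard normal vector in the summary space, and put

$$
s^*=\frac{\sigma^2}{q(\theta_0)}\left(\frac{C_*}{\varepsilon+z\sigma}\right)^{2\nu+p},\qquad
C_*=\frac{\sqrt{2\pi}\;E|J^\top G|}{(2\nu+p)\sin\{\pi/(2\nu+p)\}} . \tag{6}
$$

If $\limsup s/s^*<1$, the screen collapses. If $\liminf s/s^*>1$, the target is well defined w.h.p. and $\widehat\Pi_\varepsilon(f>2\varepsilon)=o_P(1)$.

The failure occurs in every regular model, although the unscreened ABC posterior concentrates at rate $\varepsilon$. Combining Theorems 2 and 3 gives the phase transition.

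**Corollary 1.** Suppose that Assumptions 1 and 2 hold. Use the lattice design with $s\to\infty$, fixed $z$, $\sigma=O(\varepsilon)$ and $\tau=o(\varepsilon)$.

- (i) If $\nu<1$, then (5) holds however slowly $s$ grows.
- (ii) If $\nu>1$, put $s_0=\varepsilon^{-p}\max\{1,\sigma^2\varepsilon^{-2\nu}\}$. Then (5) holds if $s/s_0\to\infty$, and the screen collapses if $s/s_0\to0$.

Cao et al. also collect training data through a sequential pilot run. For a rough GP, we can allow any such rule if its points eventually fill $\Omega$ and the noise variance is large enough.

**Proposition 3.** Suppose that Assumptions 1 and 2 hold, $\nu<1$, and $b|_\Omega$ extends to a $C^\infty$ map. Choose $\theta_1,\dots,\theta_s\in\Omega$ sequentially by any rule, which may use $y$ and the earlier simulations. Suppose that

$$
\sup_{\theta\in\Omega}\min_i|\theta-\theta_i|=o_P(1),\qquad \sigma\to0,\qquad s\tau^2=o(\sigma^2).
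$$

Then w.h.p. $h\le f-z\sigma/2$ throughout $\Omega$. Consequently, (5) holds if $\tau=o(\varepsilon)$, or if the ABC posterior concentrates at rate $\tau$ as in Theorem 2(ii).

## 4 A toy example

Take $T$ observations from $\mathcal N(\theta_0,1)$ with $\theta_0\in(0,1)$, and let $S$ be the sample mean. Use the uniform prior on $\Omega=[0,1]$, with $\sigma=T^{-1/2}$, $\varepsilon=T^{-1/2}\log T$ and fixed $z$.

For training points drawn from the prior, (6) gives

$$
s^*=\frac{T}{4(\log T+z)^4}\quad(\nu=3/2),\qquad
s^*=\Big(\frac23\Big)^6\frac{T^2}{(\log T+z)^6}\quad(\nu=5/2).
$$

The requirement $n/\log s\to\infty$ holds when $s\asymp s^*$. Thus the screen collapses with $0.99s^*$ training simulations, while the target concentrates with $1.01s^*$. For $\nu=1/2$, a lattice of about $\log\log T$ points already gives (5).

## 5 Conclusion

Concentration of ejMCMC can be decided from the covariance, design and quantile level of its GP. A rough GP reproduces the ABC posterior with very little training, while a smooth GP on a lattice or random design needs a training size that grows as the tolerance shrinks. Theorem 2(i) also gives a remedy for smooth GPs: take $z\ell^{\nu-1}\to\infty$.

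Our results concern the invariant distribution and do not bound mixing times. They do not cover estimated hyperparameters or the squared exponential covariance. We also leave open the exact threshold for $\nu=1$ with fixed $z$, and adaptive designs for $\nu\ge1$.

## Appendix A: Proofs

We use the following standard facts (Kanagawa et al., 2025). The reproducing kernel Hilbert space of $k$ is $H^\alpha(\mathbb R^p)$, whose norm we write as $\|\cdot\|$. The mean $\mu$ minimizes

$$
\|\phi\|^2+\sigma^{-2}\sum_X(\phi(\theta_i)-\Delta_i)^2,
$$

and is the minimum-norm interpolant when $\sigma=0$. Also,

$$
v(\theta)=\min_{w'}\{\|e\|^2+\sigma^2|w'|^2\},\qquad e=k(\cdot-\theta)-\sum_Xw_i'k(\cdot-\theta_i). \tag{7}
$$

At the minimizer, $\mu(\theta)=\sum_Xw_i'\Delta_i$ and $e(\theta_i)=\sigma^2w_i'$. Finally, a change of variables gives

$$
\|\phi(\cdot/r)\|\le r^{-\nu}\|\phi\|\qquad(0<r\le1). \tag{8}
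$$

### A.1 Two lemmas on the GP weights

Work on the event in Assumption 3(b), with $\ell\le1$ and coordinates $t=(\theta-\theta_0)/\ell$. Put $\lambda=\sigma^2/(s\ell^{2\alpha})\in[0,1]$. Either $\lambda=1$, or $n=1$ and Assumption 3(c) applies.

As in Hangelbroek et al. (2014), we add auxiliary points outside $\Omega$. For the lattice design, add the rest of the shifted lattice. Otherwise add the points of $s^{-1/p}\mathbb Z^p$ at distance greater than $\ell$ from $\Omega$. After enlarging $L$, the extended set $\{t_i\}$ has three properties:

- every ball of radius $L$ contains at least $n/L$ points;
- every unit ball contains at most $Ln$ points;
- if $\lambda<1$, the points are $1/L$-separated.

Sums over $i$ include the auxiliary points, and sums over $X$ do not. Let $A$ be the Fourier multiplier with symbol $A(\xi)=(\ell^2+|\xi|^2)^\alpha$.

Localization estimates of the following kind are familiar in kernel approximation (Hangelbroek et al., 2010; Bejancu, 2020). We use this one only as a tool and prove the form we need. The idea of obtaining decay from smoothness under modulation is taken from Gröchenig and Klotz (2010).

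**Lemma 1.** For each $t$ there are unique $u\in H^\alpha$ and square-summable $w=w(t)$ such that

$$
Au=\delta_t-\sum_iw_i\delta_{t_i},\qquad u(t_i)=n\lambda w_i. \tag{9}
$$

They are real, and uniformly in $t$ and $R\ge0$,

$$
\|u\|\le C,\qquad n\sum_{|t_i-t|\ge R}w_i^2\le C(1+R)^{-4\alpha},\qquad \Big|1-\sum_iw_i\Big|\le C\ell^\gamma .
$$

*Proof. Step 1: a sampling inequality.* Tile $\mathbb R^p$ by cubes $Q$ of side $3L$. Since $k$ is bounded and decays exponentially, Schur's test bounds its Gram matrix at any choice of one point per cube. Hence

$$
\sum_Q\sup_Q|u|^2\le C\|u\|^2. \tag{10}
$$

In particular, $Vu=(n^{-1/2}u(t_i))_i$ is uniformly bounded from $H^\alpha$ to $l_2$.

Write $u=u_0+u_1$, where $u_0$ contains the frequencies $|\xi|\le r$, with $r\le1$. Then $\|u_1\|^2\le C_r\langle Au,u\rangle$. For $t',t_i\in Q$,

$$
|u_0(t')|^2\le2|u_0(t_i)|^2+C\sup_Q|\nabla u_0|^2 .
$$

Average over the $t_i\in Q$, integrate in $t'$, and sum over $Q$. By (10),

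$$
\|u_0\|_{L^2}^2\le C|Vu_0|^2+Cr^2\|u_0\|_{L^2}^2 .
$$

Fixing $r$ small gives

$$
\|u\|^2\le C\{\langle Au,u\rangle+|Vu|^2\}. \tag{11}
$$

*Step 2: invertibility.* Consider the Hermitian operator

$$
\mathcal B(u,g)=(Au+V^*g,\;Vu-\lambda g)
$$

from $H^\alpha\times l_2$ to its dual. Let $B_1$ and $B_2$ be the norms of $(u,g)$ and $\mathcal B(u,g)$. Pairing with $(u,-g)$ and taking real parts gives

$$
\langle Au,u\rangle+\lambda|g|^2\le B_1B_2 .
$$

Since $|Vu|\le\lambda|g|+B_2$, (11) yields $\|u\|^2\le C(B_1B_2+B_2^2)$.

If $\lambda=1$, then $|g|^2\le B_1B_2$. If $\lambda<1$, smooth bumps with disjoint supports give a uniformly bounded right inverse of $V$. Therefore

$$
|g|\le C\|V^*g\|_{H^{-\alpha}}\le C(B_2+\|u\|).
$$

In both cases $B_1\le CB_2$. A Hermitian operator that is bounded below is invertible, so $\mathcal B^{-1}$ is uniformly bounded. Solving $\mathcal B(u,g)=(\delta_t,0)$ and setting $w=n^{-1/2}g$ proves existence, uniqueness and $\|u\|+|g|\le C$. Uniqueness shows that the solution is real.

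*Step 3: decay.* Translate so that $t=0$. Let $M_\zeta$ multiply functions by $e^{\mathrm i\zeta\cdot t'}$ and sequences by $e^{\mathrm i\zeta\cdot t_i}$. Then $\mathcal B_\zeta=M_\zeta\mathcal BM_{-\zeta}$ is $\mathcal B$ with $A(\xi)$ replaced by $A(\xi-\zeta)$. Its inverse is uniformly bounded for $|\zeta|\le1$, and

$$
M_\zeta(u,g)=\mathcal B_\zeta^{-1}(\delta_0,0).
$$

Write $2\alpha=d+\eta$, with $d$ an integer and $0<\eta\le1$. Derivatives of $A$ of order at most $d$ are bounded by $C(1+|\xi|)^{2\alpha}$. Those of order $d$ are homogeneous of degree $\eta$ in $(\ell,\xi)$ and smooth away from the origin, so they are uniformly $\eta$-Hölder.

Thus $\zeta\mapsto\mathcal B_\zeta$ is uniformly $C^{d,\eta}$ in operator norm on the unit ball. Differentiating $\mathcal B_\zeta^{-1}\mathcal B_\zeta=I$ shows the same for the inverse. Taking the $(d+1)$-th difference of $\zeta\mapsto M_\zeta g$ gives

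$$
\sum_i|e^{\mathrm i\zeta\cdot t_i}-1|^{2d+2}g_i^2\le C|\zeta|^{4\alpha},\qquad|\zeta|\le1/(d+1).
$$

For $R\ge d+1$, average over $|\zeta|\le1/R$. The average coefficient of $g_i^2$ is at least $c$ whenever $|t_i|\ge R$. This proves the decay bound. For smaller $R$ it follows from $|g|\le C$.

Since $\gamma=2\alpha-p/2$, Cauchy–Schwarz on dyadic shells now gives, for any numbers $a_i$,

$$
\sum_i|w_ia_i|\le C\sum_{j\ge0}2^{-j\gamma}\Big(\frac1{n2^{jp}}\sum_{|t_i-t|\le2^j}a_i^2\Big)^{1/2}, \tag{12}
$$

and in particular

$$
\sum_{|t_i-t|\ge R}|w_i|\le C(1+R)^{-\gamma}. \tag{13}
$$

*Step 4: total weight.* Take $\chi\in C_c^\infty$ equal to one on the unit ball, and test (9) against $\chi_\ell=\chi(\ell(\cdot-t))$. By scaling, $\|A\chi_\ell\|_{L^2}=C\ell^\gamma$. Hence $|1-\sum_iw_i\chi_\ell(t_i)|\le C\ell^\gamma$. By (13), replacing $\chi_\ell$ by one costs at most $C\ell^\gamma$. ∎

**Lemma 2.** Under Assumptions 1 and 3, w.h.p. and uniformly in $\theta\in\Omega_0$,

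$$
\mu(\theta)=\sum_Xw_i\Delta_i+o_P(\ell^\nu),\qquad v(\theta)\le C\ell^{2\nu},
$$

$$
\Big|\sum_Xw_if(\theta_i)-f(\theta)\Big|\le C(\beta+\ell^\gamma). \tag{14}
$$

*Proof.* The auxiliary points lie at least a fixed distance from $\Omega_0$. By (13), their total absolute weight is at most $C\ell^\gamma$. Together with (12) and the bound on $1-\sum_iw_i$, this proves (14).

The convolution kernel of $A^{-1}$ is $\ell^{-2\nu}k(\ell\,\cdot)$. Hence (9) says that $\tilde e=k(\cdot-\theta)-\sum_iw_ik(\cdot-\theta_i)$ satisfies

$$
\tilde e(\theta_0+\ell t')=\ell^{2\nu}u(t'),\qquad\tilde e(\theta_i)=\sigma^2w_i. \tag{15}
$$

It follows that $\|\tilde e\|^2+\sigma^2|w|^2=\tilde e(\theta)\le C\ell^{2\nu}$. Deleting the auxiliary points changes $\tilde e$ by at most $C\ell^\gamma$ in norm. The variance bound now follows from (7).

Write $\mu=\sum_Xa_jk(\cdot-\theta_j)$, so that $\Delta_j=\mu(\theta_j)+\sigma^2a_j$. By (15), $\langle\mu,\tilde e\rangle=\sigma^2\sum_Xa_jw_j$. Rearranging,

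$$
\mu(\theta)=\sum_Xw_i\Delta_i+\sum_{\theta_i\notin X}w_i\mu(\theta_i).
$$

The last sum is bounded in absolute value by $C\ell^\gamma\|\mu\|=C\ell^\nu\,\ell^\alpha\|\mu\|$. It remains to show that $\ell^\alpha\|\mu\|=o_P(1)$.

Fix $\phi\in C_c^\infty$. In the variational problem for $\mu$, use the competitor $\phi$ if $\lambda=1$. If $\lambda<1$, add to $\phi$ disjoint bumps of width $c\ell$ that make it interpolate the data, and apply (8). In both cases,

$$
\ell^\alpha\|\mu\|\le\ell^\alpha\|\phi\|+C\Big(s^{-1}\sum_X(\Delta_i-\phi(\theta_i))^2\Big)^{1/2}.
$$

By (1) and $\#X\le Cs$, the right side is at most $o(1)+C\sup_\Omega|f-\phi|+O_P(\tau)$. Since $f$ is continuous, the supremum can be made arbitrarily small. ∎

### A.2 Proofs of Propositions 1 and 2 and Theorem 1

*Proof of Proposition 1.* For large $T$, the set $\{f\le\varepsilon/3\}$ lies in $\Omega_0$, and on it $P_\theta(N\le\varepsilon/12)\ge1/2$. Work on the event $N_0\le\varepsilon/12$, which holds w.h.p. By (1), $\Delta\le\varepsilon/2$ whenever $f\le\varepsilon/3$ and $N\le\varepsilon/12$. Therefore

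$$
\int\min\{K_\varepsilon(\Delta),K_\varepsilon(h)\}\,d\mathbb M\ge\tfrac12K(1/2)\,Z. \tag{16}
$$

On the other hand, $\Delta\le\varepsilon$ and $f>4\varepsilon/3+r$ force $N>r$. The corresponding numerator is thus at most $\psi(r)$. ∎

*Proof of Proposition 2.* Given $X$ and $\vartheta$, the expectation of $\sum_X|w_i|N_i$ is at most $C\tau$. Also $N_0=O_P(\tau)$. The expansion of $\mu$ and the upper bound on the margin follow from (1) and Lemma 2.

For the lower bound, if $\lambda=1$ then $\sigma^2=n\ell^{2\nu}\ge\ell^{2\nu}$, which suffices. If $\lambda<1$, then $s\ell^p=1$. For $0<r\le1$, Assumption 3(a) shows that the ball $B(\vartheta,r\ell)$ meets $X$ with probability at most $Cr^p$.

When it does not, take a bump $\phi$ supported in that ball, with $\phi(\vartheta)=1$ and $\|\phi\|\le C(r\ell)^{-\nu}$. For the minimizer in (7),

$$
1=\langle\phi,e\rangle\le\|\phi\|\sqrt{v(\vartheta)} .
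$$

Thus $\sqrt{v(\vartheta)}\ge c(r\ell)^\nu$ with probability at least $1-Cr^p$. ∎

*Proof of Theorem 1.* We have $\beta+\tau=o(\varepsilon+m)$ and $\ell^\nu\le m/z_0$. By Proposition 2, the error of $\mu(\vartheta)$ is $o_P(\varepsilon)+o_P(m)$, and the margin absorbs the second term w.h.p. Hence, for every $\vartheta$ as in that proposition,

$$
h(\vartheta)\le f(\vartheta)+o_P(\varepsilon). \tag{17}
$$

Draw $\vartheta$ from $\Pi$ conditioned on $\{f\le\varepsilon/3\}$. Then $P(h(\vartheta)>\varepsilon/2)\to0$. By Markov's inequality, w.h.p. $h\le\varepsilon/2$ on at least half of this conditional prior mass. So $Z\ge c\varepsilon^D$ w.h.p., and Proposition 1 applies. ∎

### A.3 Proof of Theorem 2

Given $y$, draw $(\vartheta,x)$ from $\Pi_\varepsilon$, independently of the training data. Put

$$
\varrho=\min\{1,K_\varepsilon(h(\vartheta))/K_\varepsilon(\Delta)\},\qquad\bar\varrho=\int\varrho\,d\Pi_\varepsilon .
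$$

When $\bar\varrho>0$, the density of $\widehat\Pi_\varepsilon$ with respect to $\Pi_\varepsilon$ is $\varrho/\bar\varrho\ge\varrho$. The total variation distance is therefore at most $1-\bar\varrho$. It suffices to show that $\varrho\to1$ in probability.

In case (ii), Proposition 2 gives $\mu(\vartheta)=o_P(m)$. Hence $h(\vartheta)<0$ and $\varrho=1$ w.h.p.

In case (i), work on the event $N_0\le\varepsilon/12$. By (16) with $h=0$, the ABC normalizing constant is at least $c\varepsilon^p$. Fix $\eta\in(0,1/4)$. If $\Delta\le\varepsilon$ and $N>\eta\varepsilon$, then (1) gives $N\ge c_\eta(\varepsilon+f)$.

We have $\Pi(f\le r)\le Cr^p$ for all $r$, and $f$ is bounded away from zero outside $\Omega$. Markov's inequality therefore gives

$$
\mathbb M(\Delta\le\varepsilon,\,N>\eta\varepsilon)\le C_\eta\int\frac{E_\theta N^\kappa}{(\varepsilon+f)^\kappa}\,d\Pi\le C_\eta\tau^\kappa(\varepsilon^{p-\kappa}+1)=o(\varepsilon^p). \tag{18}
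$$

Thus the draw satisfies $\Delta=f(\vartheta)+o_P(\varepsilon)$. In particular, $f(\vartheta)\le2\varepsilon$ w.h.p.

Since $\Pi(f\le r)\sim c_0r^p$, the shell $\{|f/\varepsilon-1|\le2\eta\}$ has prior mass at most $(C\eta+o(1))\varepsilon^p$. Hence

$$
\limsup P(\Delta>(1-\eta)\varepsilon)\le C\eta .
$$

Condition (4) holds because $\beta=O(\ell)+o(\ell^\nu)$. By (17), $h(\vartheta)\le\Delta+o_P(\varepsilon)$. The kernel $K$ is nonincreasing, and on $[0,1-\eta/2]$ it is uniformly continuous and bounded away from zero. So $1-\varrho=o_P(1)$ on the event $\Delta\le(1-\eta)\varepsilon$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Here $\gamma>2$. In Steps 1–3 we assume $\tau=o(\ell)$, which holds whenever $\varepsilon=O(\ell)$.

*Step 1: reduction to a cone.* For each unit cube $Q$ with centre $t_Q\in\mathbb Z^p$, put

$$
\bar N_Q=\Big(n^{-1}\sum_{\theta_i\in X,\;t_i\in Q}N_i^2\Big)^{1/2}.
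$$

Jensen's inequality gives $E(\bar N_Q^\kappa\mid X)\le C\tau^\kappa$. Since $\sum_Q(1+|t_Q|)^{-\kappa}<\infty$, it follows that $\max_Q\bar N_Q/(1+|t_Q|)=O_P(\tau)$. By (12),

$$
\sum_X|w_i|N_i\le O_P(\tau)(1+|t|)
$$

uniformly in $t$. By (1) and Lemma 2, uniformly on $\Omega_0$,

$$
\mu(\theta)/\ell=\sum_Xw_if(\theta_i)/\ell+o_P(1)(1+|t|). \tag{19}
$$

By (14), w.h.p. $\mu(\theta)/\ell\ge c|t|-C$ on $\Omega_0$. So $\mu/\ell$ exceeds any prescribed constant on the part of $\Omega_0$ outside a sufficiently large fixed ball $|t|\le R$.

The functions $f(\theta_0+\ell t')/\ell$ converge locally uniformly to $|Jt'|$, and are bounded by $C|t'|$ on the rescaled $\Omega$. Using (13) for the tails, (19) gives, uniformly on $|t|\le R$,

$$
\mu(\theta)/\ell=\Psi_T(t)+o_P(1),\qquad\Psi_T(t)=\sum_iw_i(t)\,|Jt_i|. \tag{20}
$$

We next use the classical Lévy–Khintchine representation of the norm. Define a measure $\Lambda$ by

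$$
\int\phi\,d\Lambda=\sqrt{2/\pi}\;E\int_0^\infty\phi(rJ^\top G)\,r^{-2}\,dr .
$$

Since $J$ has rank $p$, $\Lambda$ has a continuous positive density on $\mathbb R^p\setminus\{0\}$, homogeneous of degree $-p-1$. The identity $\int_0^\infty(1-\cos ra)r^{-2}dr=\pi|a|/2$ gives $|Jt|=\int(1-\cos\xi\cdot t)\,\Lambda(d\xi)$.

Put $W(\xi)=\sum_iw_ie^{\mathrm i\xi\cdot t_i}$. By (13), $\sum_i|w_i|(1+|t_i|^2)\le C_R$. Hence, by Fubini's theorem,

$$
\Psi_T(t)=\int\{W(0)-\operatorname{Re}W(\xi)\}\,\Lambda(d\xi),\qquad|W(0)-\operatorname{Re}W(\xi)|\le C_R\min(1,|\xi|^2). \tag{21}
$$

*Step 2: the lattice design.* The points $t_i$ form the lattice $n^{-1/p}(U'+\mathbb Z^p)$, with $U'$ uniform modulo one. For $j\in\mathbb Z^p$, write $\xi_j=\xi+2\pi n^{1/p}j$. Then

$$
W(\xi_j)=e^{2\pi\mathrm ij\cdot U'}W(\xi). \tag{22}
$$

By (9),

$$
\int u(t')e^{\mathrm i\xi\cdot t'}dt'=\frac{e^{\mathrm i\xi\cdot t}-W(\xi)}{A(\xi)},\qquad\lambda W(\xi)=n^{-1}\sum_iu(t_i)e^{\mathrm i\xi\cdot t_i}.
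$$

Poisson summation applies, because $u$ is an absolutely summable combination of translated Matérn kernels and $2\alpha>p$. With (22), it yields

$$
\lambda W(\xi)=\sum_j\frac{e^{\mathrm i\xi_j\cdot t-2\pi\mathrm ij\cdot U'}-W(\xi)}{A(\xi_j)} .
$$

Writing $\Gamma(\xi)=\sum_j1/A(\xi_j)$, we obtain

$$
|W(\xi)|\le\frac{\Gamma(\xi)}{\lambda+\Gamma(\xi)}\le1. \tag{23}
$$

In (21), the region $|\xi|\le\ell$ contributes $O(\ell)$. On its complement, replacing $W(0)$ by one costs $O(\ell^{\gamma-1})$, and the new integrand is nonnegative by (23). Thus

$$
\Psi_T(t)\ge\int_{|\xi|\ge1}(1-\operatorname{Re}W)\,d\Lambda-C_R\ell .
$$

Let $\mathcal A=\{1\le|\xi|\le2\}$. If $\lambda=1$, then $\Gamma\le C$ on $\mathcal A$, so the integral is at least $c$. If $\lambda<1$, then $n=1$. With $\mathbf e_1$ the first coordinate vector, (22) and (23) give

$$
\operatorname{Re}W(\xi)+\operatorname{Re}W(\xi+2\pi\mathbf e_1)\le2|\cos\pi U_1'| .
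$$

Integrate over the disjoint sets $\mathcal A$ and $\mathcal A+2\pi\mathbf e_1$, on which the density of $\Lambda$ is bounded below. In both cases,

$$
\inf_{|t|\le R}\Psi_T(t)\ge c\,\Xi-o(1),\qquad\Xi=1-|\cos\pi U_1'| .
$$

If $\varepsilon+m=o(\ell)$, Step 1 and Lemma 2 now give $\inf_{\Omega_0}(h-\varepsilon)/\ell\ge c\,\Xi-o_P(1)$. The law of $\Xi$ does not depend on $T$ and has no atom at zero. This proves (i).

*Step 3: the random design.* Here $\lambda=1$ and $n\to\infty$. Write $q_0=q(\theta_0)$. We claim that $\Psi_T\to\Psi$ in probability, uniformly on $|t|\le R$, where

$$
\Psi(t)=\int\Big(1-\frac{q_0\cos\xi\cdot t}{q_0+|\xi|^{2\alpha}}\Big)\Lambda(d\xi).
$$

The measures $n^{-1}\sum_i\delta_{t_i}$ converge vaguely in probability to $q_0\,dt'$. Indeed, for a continuous compactly supported test function the mean converges and the variance is $O(1/n)$. By passing to subsequences, it suffices to treat deterministic configurations with this limit and with the three properties of Section A.1, at points $t\to t_*$.

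The solutions $u$ of (9) are bounded in $H^\alpha$. Along a further subsequence, they converge weakly and locally uniformly to some $u_*$. Since $w_i=u(t_i)/n$, the measures $\sum_iw_i\delta_{t_i}$ converge vaguely to $q_0u_*\,dt'$. By (13), $u_*\in L^1$ and the convergence holds against all bounded continuous functions.

Test (9) against Schwartz functions and pass to the limit. This gives

$$
(q_0+|\xi|^{2\alpha})\int u_*(t')e^{\mathrm i\xi\cdot t'}dt'=e^{\mathrm i\xi\cdot t_*}.
$$

Hence $W(\xi)\to q_0e^{\mathrm i\xi\cdot t_*}/(q_0+|\xi|^{2\alpha})$ for every $\xi$. Dominated convergence in (21) gives $\Psi_T(t)\to\Psi(t_*)$. As $\Psi$ is continuous, the claim follows.

The integrand defining $\Psi$ is smallest at $t=0$. A change of variables gives

$$
\min\Psi=\Psi(0)=\sqrt{2/\pi}\;E|J^\top G|\;q_0^{-1/(2\alpha)}\int_0^\infty\frac{r^{2\alpha-2}}{1+r^{2\alpha}}\,dr=C_*q_0^{-1/(2\alpha)},
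$$

because the last integral equals $\pi/\{2\alpha\sin(\pi/2\alpha)\}$. Since $\ell^{2\alpha}=\sigma^2/s$,

$$
\frac{\varepsilon+z\sigma}{\ell}=\Psi(0)\,(s/s^*)^{1/(2\alpha)}. \tag{24}
$$

*Step 4: proof of (ii).* Suppose first that $s/s^*$ is bounded. Then $\varepsilon+z\sigma=O(\ell)$ by (24), so Steps 1 and 3 apply. Also $v\le C\ell^{2\nu}=C\sigma^2/n=o(\sigma^2)$. Uniformly on $|t|\le R$, therefore,

$$
\frac{h(\theta)-\varepsilon}{\ell}=\Psi(t)-\Psi(0)(s/s^*)^{1/(2\alpha)}+o_P(1). \tag{25}
$$

If $\limsup s/s^*<1$, the right side is bounded below by a positive constant w.h.p. For large $R$, Step 1 covers the rest of $\Omega_0$. So the screen collapses.

If $\liminf s/s^*>1$, then (25) and the continuity of $\Psi$ give $h\le\varepsilon-c\ell$ on $B(\theta_0,c\ell)$ w.h.p. Since $\varepsilon=O(\ell)$, we have $K_\varepsilon(h)\ge c$ on a ball $B(\theta_0,c'\varepsilon)$ contained in $\{f\le\varepsilon/3\}$. Thus $Z\ge c\varepsilon^p$ w.h.p.

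Along any subsequence on which $s/s^*\to\infty$, (24) gives $\ell=o(\varepsilon+m)$. The proof of Theorem 1 then gives the same bound on $Z$.

Finally, when $N_0\le\varepsilon/12$, the conditions $f>2\varepsilon$ and $\Delta\le\varepsilon$ force $N>\varepsilon/2$. By (16) and (18), $\widehat\Pi_\varepsilon(f>2\varepsilon)=o_P(1)$ in both cases. Every subsequence has a further subsequence of one of these two types, which proves (ii). ∎

*Proof of Corollary 1.* The hypotheses imply $\ell\to0$. If $\nu<1$, then $\ell=o(\ell^\nu)$ and Theorem 2(i) applies. If $\nu>1$, then $m=O(\varepsilon)+o(\ell)$. Moreover, $s/s_0\to\infty$ implies $\ell/\varepsilon\to0$, and $s/s_0\to0$ implies $\ell/\varepsilon\to\infty$. Apply Theorem 2(i) and Theorem 3(i), respectively. ∎

### A.5 Proof of Proposition 3

Near $\theta_0$, the derivatives of $f$ of order $d$ are $O(|\theta-\theta_0|^{1-d})$. Apply a smooth dyadic partition of unity around $\theta_0$. By (8), the piece at distance $2^{-j}$ has norm $O(2^{-j(1-\nu)})$. These norms are summable, and $f$ is smooth on the rest of $\Omega$. So $f|_\Omega$ has an extension $\bar f\in H^\alpha$.

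Project $\bar f$ onto the closed span of $\{k(\cdot-\theta):\theta\in\Omega\}$, which leaves its values on $\Omega$ unchanged. Approximate the projection within $z_0/8$ by a fixed finite combination of these functions, with coefficients $a_j$. Moving each centre to its nearest training point gives, w.h.p.,

$$
\Big\|\bar f-\sum_ja_jk(\cdot-\theta_{i_j})\Big\|\le z_0/4 .
$$

For $\theta\in\Omega$, let $e$ and $w'$ be the minimizers in (7). Then $\|e\|\le\sqrt v$, $|w'|\le\sqrt v/\sigma$ and $|e(\theta_i)|\le\sigma\sqrt v$. Hence

$$
\Big|f(\theta)-\sum_Xw_i'f(\theta_i)\Big|=|\langle\bar f,e\rangle|\le\Big(\frac{z_0}4+\sigma\sum_j|a_j|\Big)\sqrt{v(\theta)} .
$$

Conditioning on the past at each step gives $E\sum_X(N_i+N_0)^2\le4s\tau^2$. By (1) and Cauchy–Schwarz, uniformly in $\theta$,

$$
\Big|\sum_Xw_i'(\Delta_i-f(\theta_i))\Big|\le O_P(\sqrt s\,\tau/\sigma)\sqrt{v(\theta)} .
$$

Thus w.h.p. $|\mu-f|\le(z/2)\sqrt v$ on $\Omega$, and so $h\le f-z\sigma/2$ there.

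If $\tau=o(\varepsilon)$, this bound replaces (17) in Section A.3. If $f(\vartheta)=O_P(\tau)$, it gives $h(\vartheta)<0$ w.h.p., since $\tau=o(\sigma)$. In both cases (5) follows. ∎
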